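# The Greedy Policy Against the Fractional Bound in Stochastic Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadpour, Nazerzadeh and Saberi bound the value of every adaptive policy for stochastic submodular maximization by a fractional relaxation. They show that the non-adaptive greedy policy collects a $(1-1/e)^2$ fraction of this bound. We determine how far this factor can be raised for coverage objectives, when outcomes are independent and no element may be selected twice. The answer is
$$1-\tfrac14e^{4/e-1}=0.5993\ldots$$
We also find the exact factor when the greedy policy has $\lambda\ge1$ times the budget of the relaxation. It first reaches $1-1/e$ at $\lambda=\ln4$. These guarantees carry over to the adaptive optimum; their tightness is proved against the fractional bound. For general monotone submodular objectives and equal budgets, we show that the factor is below $0.598$.

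## 1 Introduction

A function $f:[0,1]^n\to\mathbb R_+$ is *submodular* if $f(x\vee x')+f(x\wedge x')\le f(x)+f(x')$ for all $x,x'$, with maxima and minima taken coordinatewise. Many submodular objectives are *coverage functions*, which measure the weight of the points reached by at least one selected element. Examples include the area seen by a set of sensors, the spread of an independent cascade, and the exponential or logarithmic utility of a portfolio.

For deterministic coverage with a budget of $k$ elements, the greedy algorithm obtains $1-1/e$ of the optimum. It even obtains $1-1/e$ of the natural linear relaxation [5].

In applications, however, sensors break, seeds decline and projects fail. Asadpour, Nazerzadeh and Saberi [4] model this by giving each element an independent random outcome, revealed upon selection. An *adaptive* policy may react to outcomes, while a *non-adaptive* policy commits to a set in advance. To compare the two, they introduce a fractional upper bound, $\max_y f^+(y)$, on all adaptive policies.

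The proof of their Theorem 7 loses a factor $1-1/e$ in passing from this bound to the best set. It loses the same factor again in passing from the best set to the greedy set. The first loss cannot be avoided [3]. One might expect the second to be an artifact, since the two losses do not compound for deterministic coverage. We show that part of it is real, and compute that part exactly for coverage functions.

**Our Results:** For $\lambda\ge1$, define
$$
\rho(\lambda)=\begin{cases}1-\frac14\exp\left(\lambda-2+4e^{-\lambda}\right),&1\le\lambda\le\ln4,\\[2pt] 1-1/e,&\lambda\ge\ln4.\end{cases}
$$
Suppose that the objective is a coverage function and elements cannot be repeated. Give the fractional bound a budget of $k$, and run the non-adaptive greedy policy for $\lceil\lambda k\rceil$ steps. We prove that the infimum of their ratio, over all instances and all $k$, is exactly $\rho(\lambda)$.

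Section 2.1 constructs the bad instances, in which each element covers either a fixed set or nothing. Section 3 proves the matching guarantee, for every $k$ and arbitrary outcome distributions. Thus, for coverage, the factor $(1-1/e)^2\approx0.40$ improves to $\rho(1)=0.5993\ldots$ and no further. Recovering $1-1/e$ in the worst case takes $\ln4\approx1.386$ times the budget.

In Section 4 we show that the coverage assumption cannot be dropped: there is a monotone submodular instance whose ratio at equal budgets is below $0.598$.

For coverage, our guarantee implies that the greedy policy is a $0.599$-approximation to the optimal adaptive policy. No comparison with the fractional bound can certify more than $\rho(1)$. We do not determine the exact ratio against the adaptive optimum itself, or the exact constant for general submodular functions.

### 1.1 Related Work

The deterministic analysis of the greedy algorithm is due to Cornuéjols, Fisher and Nemhauser [5] and to Nemhauser, Wolsey and Fisher [8]. Our decoys adapt the geometrically shrinking sets of the classical tight examples. Ageev and Sviridenko [1] round the coverage relaxation with a loss of $1-1/e$. The bound $f^+$ extends the concave closure studied by Vondrák [11]. Its excess over independent sampling is the correlation gap of Agrawal et al. [2].

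Asadpour and Nazerzadeh [3] show that the adaptivity gap is exactly $e/(e-1)$, and that a continuous greedy algorithm attains $1-1/e-\epsilon$ of the adaptive optimum. For the ordinary non-adaptive greedy policy, the closest work is by D'Angelo, Poddar and Vinci [6]. They prove a factor $\frac12(1-e^{-2})\approx0.432$ against the adaptive optimum for all monotone submodular functions. Udwani [10] proves a factor $1/2$ for a non-adaptive greedy rule in an online welfare model.

Peng and Chen [9] show that greedy seeding can fall below $0.607$ of the adaptive optimum in influence maximization with myopic feedback. Different seeds share downstream randomness there, so their instance lies outside the present model. Our examples have one idea in common with theirs: the benchmark uses unreliable elements and repairs their failures, while the greedy policy is drawn to other elements.

## 2 Problem Definition

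There are $n$ elements, with independent outcomes $X_1,\dots,X_n\in[0,1]$. For a set $S$, let $X_S$ agree with $X$ on $S$ and vanish elsewhere, and put $F(S)=E f(X_S)$.

The *greedy policy* starts from $S=\emptyset$ and repeatedly adds an element $j\notin S$ that maximizes $F(S+j)$, breaking ties arbitrarily. We assume exact access to $F$, and write $G_\ell$ for the value after $\ell$ steps. Worthless elements are added if $n<\ell$.

Let $P_k=\{y\in[0,1]^n:\sum_jy_j\le k\}$. Following [4], let $f^+(y)$ be the supremum of $Ef(T)$ over random vectors $T$ in which each $T_j$ has law $y_j\,\mathrm{law}(X_j)+(1-y_j)\delta_0$. The coordinates of $T$ may be dependent. The *fractional bound* is
$$\mathrm{FR}_k=\sup_{y\in P_k}f^+(y).$$
An adaptive policy's decision to select $j$ is independent of $X_j$, so its final outcome vector is such a $T$. Hence the adaptive optimum with budget $k$, denoted $\mathrm{OPT}_k$, is at most $\mathrm{FR}_k$ [4, Corollary 9].

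We call $f$ a *coverage function* if it is finite and has the form
$$f(x)=\int_\Omega\Big(1-\prod_j\big(1-\varphi_j(\omega,x_j)\big)\Big)\,d\nu(\omega).$$
Here $\nu$ is a $\sigma$-finite measure, and each $\varphi_j$ is measurable, takes values in $[0,1]$, and satisfies $\varphi_j(\omega,0)=0$. If each $\varphi_j$ is nondecreasing in $x_j$, then $f$ is monotone and submodular, although our guarantee does not need this. The class includes:

- weighted maximum coverage with arbitrary independent random sets;
- facility location objectives $\sum_c\max_j a_{cj}x_j$ with $a_{cj}\ge0$;
- independent cascade and linear threshold influence with unreliable seeds, through the live-edge representation [7];
- utilities $U(\sum_ja_jx_j)$ with $a_j\ge0$ and $U(z)=\int_0^\infty(1-e^{-\omega z})\,d\nu(\omega)$, such as $1-e^{-z}$, $\ln(1+z)$ and $\sqrt z$.

For a coverage function, put $p_j(\omega)=E\varphi_j(\omega,X_j)$. Independence gives
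$$F(S)=\int\Big(1-\prod_{j\in S}(1-p_j)\Big)d\nu .$$
Since $1-\prod_j(1-\varphi_j)\le\min\{1,\sum_j\varphi_j\}$, we also have
$$\mathrm{OPT}_k\le\mathrm{FR}_k\le\mathrm{LP}_k:=\max_{y\in P_k}\int\min\Big\{1,\sum_jy_jp_j\Big\}\,d\nu. \tag{1}$$

Two functions on $[0,\ln4]$ govern both the example and the guarantee:
$$
m(s)=\min\{2,4e^{-s}\},\qquad
L(s)=\begin{cases}e^s-1,&s\le\ln2,\\ \exp(2-4e^{-s}),&s\ge\ln2.\end{cases}
$$
The function $L$ is twice continuously differentiable, with $L(0)=0$ and $L'(0)=1$. Direct differentiation gives
$$L''=(m-1)L',\qquad L'\ge mL,\qquad L'=mL\ \text{ on }[\ln2,\ln4]. \tag{2}$$
In particular, $L'$ is strictly increasing. Moreover,
$$\rho(\lambda)=1-1/L'(\lambda)\qquad\text{for }1\le\lambda\le\ln4. \tag{3}$$

### 2.1 An Example: Trials, Repairs and Decoys

Fix $\lambda\in[1,\ln4)$ and a large integer $N$. Set
$$K=N^3,\qquad k=K+1+N^2,\qquad \ell=\lceil\lambda k\rceil.$$
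For $1\le i\le\ell+1$, define
$$s_i=\min\Big\{\frac{i-1}K,\lambda\Big\},\qquad n_i=\big\lfloor N(2-m(s_i))\big\rfloor,\qquad b_i=1-\frac{n_i}N.$$
The integers $n_i$ are nondecreasing and lie in $\{0,\dots,N-1\}$.

Starting from $R_1=1$, put $c_i=R_i/K$ and $R_{i+1}=R_i(1-b_i/K)$ for $i\le\ell$. Put $c_{\ell+1}=R_{\ell+1}/b_{\ell+1}$. Then
$$R_i=\sum_{j=i}^{\ell+1}b_jc_j. \tag{4}$$
Finally, let $w_i=c_i(1-1/N)^{-n_i}$ and $W=\sum_iw_i$. Note that $w_i\le ec_i$.

The ground set has $\ell+1$ blocks. Block $i$ consists of the points $(i,z,\kappa)$ with $z\in\mathbb Z_N$ and $\kappa\in\{0,\dots,K\}$. These points share the weight $w_i$ equally. There are three kinds of elements.

- *Trial* $(z,a)$, for $z\in\mathbb Z_N$ and $0\le a<n_{\ell+1}$, succeeds with probability $1/N$. It then covers all points $(i,z,\kappa)$ with $a<n_i$. Otherwise it covers nothing.
- *Repair* $(\zeta,\kappa)$, for $\zeta\in\mathbb Z_N$ and $0\le\kappa\le K$, always covers the points $(i,z,\kappa)$ with $(z-\zeta)\bmod N\ge n_i$.
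- *Decoy* $i$, for $i\le\ell$, always covers block $i$.

Each point of block $i$ can be covered by exactly $n_i$ trials. Selecting all trials therefore leaves an expected weight $c_i$ of that block uncovered. Each repair covers a fraction $b_i/(K+1)$ of block $i$.

**Lemma 1.** *For large $N$, the first $\ell$ greedy steps select only trials and decoys, however ties are broken. Hence $G_\ell\le W-c_{\ell+1}$.*

*Proof.* While only trials have been selected, any remaining trial gains at least $c_{\ell+1}/N^2$ from the last block. This is $\Omega(N^{-2})$, because $c_{\ell+1}\ge(1-1/K)^\ell\to e^{-\lambda}$. A decoy gains at most $w_i\le e/K$. By (4), a repair gains at most $\sum_ib_iw_i/(K+1)\le e/K$. Since $K=N^3$, all trials are selected first.

Now suppose that the trials and the decoys $1,\dots,i-1$ have been selected. Decoy $j\ge i$ gains $c_j$, which is strictly decreasing in $j$. By (4), every repair gains $R_i/(K+1)<c_i$. So decoy $i$ comes next. There are $\ell$ decoys, and none meets the last block. ∎

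**Lemma 2.** *We have $\mathrm{FR}_k=W$. Moreover, $c_{\ell+1}/W\to1/L'(\lambda)$ as $N\to\infty$.*

*Proof.* Draw $\zeta\in\mathbb Z_N$ uniformly. Let trial $(z,a)$ succeed exactly when $z-\zeta\equiv a\pmod N$, and select the $K+1$ repairs $(\zeta,\kappa)$. This random vector is admissible for the $y$ that equals $1$ on trials, $1/N$ on repairs and $0$ on decoys. That $y$ lies in $P_k$.

Given a point $(i,z,\kappa)$, let $a=(z-\zeta)\bmod N$. If $a<n_i$, then trial $(z,a)$ covers the point. Otherwise repair $(\zeta,\kappa)$ does. Thus $\mathrm{FR}_k=W$.

For the limit, note that $\ell/K\to\lambda$, that $s_{\ell+1}=\lambda$, and that $b_i=m(s_i)-1+O(1/N)$. By (2), uniformly in $i$,
$$R_i=\exp\Big(-\int_0^{s_i}(m(s)-1)\,ds\Big)+o(1)=\frac1{L'(s_i)}+o(1),\qquad \frac{w_i}{c_i}=e^{2-m(s_i)}+o(1).$$
The function $e^{2-m(s)}/L'(s)$ equals $e^{-s}$ up to $\ln2$, and $e^s/4$ afterwards. Therefore
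$$\sum_{i\le\ell}w_i\to\int_0^{\ln2}e^{-s}ds+\int_{\ln2}^\lambda\frac{e^s}4\,ds=\frac{e^\lambda}4.$$
Let $\beta=4e^{-\lambda}-1>0$. Then $c_{\ell+1}\to1/(\beta L'(\lambda))$ and $w_{\ell+1}\to e^\lambda/(4\beta)$. Hence
$$W\to\frac{e^\lambda}4\cdot\frac{1+\beta}\beta=\frac1\beta,$$
and the claim follows. ∎

For $\lambda\ge\ln4$ a simpler instance suffices. Take one point of weight $1$, and $k$ elements that each cover it with probability $1/k$. Making their successes disjoint shows that $\mathrm{FR}_k=1$, while every set has value at most $1-(1-1/k)^k$. With (3), we obtain the following.

**Corollary 3.** *For every $\lambda\ge1$ and $\epsilon>0$, there are a budget $k$ and a finite weighted coverage instance, with success-or-failure outcomes, on which every greedy run satisfies*
$$G_{\lceil\lambda k\rceil}\le(\rho(\lambda)+\epsilon)\,\mathrm{FR}_k.$$

The example depends on the ban on repetition. If a fresh copy of every element were always available, submodularity would bound $\mathrm{FR}_k-F(S)$ by $k$ times the next greedy gain. The usual recurrence would then give $1-1/e$ after $k$ steps.

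## 3 Coverage Functions: A Matching Guarantee

We now show that the instances above are the worst possible.

**Theorem 4.** *For every coverage function, all independent outcome distributions, and all integers $\ell\ge k\ge1$,*
$$G_\ell\ge\rho(\ell/k)\,\mathrm{LP}_k.$$

When the greedy policy selects an element used by the fractional solution, it loses access to that element, even though the element may fail. In return, the rest of the fractional solution has a smaller budget. We measure time by the ratio of the two remaining budgets, and balance these effects with a potential at each point of $\Omega$.

We first set up notation. The argument allows real $k$, and $\mathrm{LP}_k$ is nondecreasing in $k$. After increasing $k$ if necessary, we may assume that $\lambda=\ell/k\in[1,\ln4]$. Fix $y\in[0,1]^n$ with $\sum_jy_j<k$, and number the elements so that the greedy policy selects $1,\dots,\ell$ in order.

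We interpolate each step linearly. At time $t=j-1+\tau$, where $1\le j\le\ell$ and $0\le\tau\le1$, define
$$
u(t)=(1-\tau p_j)\prod_{i<j}(1-p_i),\qquad
b(t)=(1-\tau)y_jp_j+\sum_{i>j}y_ip_i,
$$
$$B(t)=k-\sum_{i<j}y_i-\tau y_j.$$
The quantities $u$ and $b$ depend on $\omega$. They are the probability that $\omega$ is still uncovered and the fractional coverage still available to it. The remaining fractional budget $B$ does not depend on $\omega$ and is bounded away from zero.

Within step $j$, write $y(t)=y_j$ and $\gamma(t)=-u'(t)=p_j\prod_{i<j}(1-p_i)$. Then
$$-u\,b'=y_jp_ju\le y(t)\gamma. \tag{5}$$

The next lemma is our only use of the greedy rule.

**Lemma 5.** *At every non-integer time, $\int ub\,d\nu\le B\int\gamma\,d\nu$.*

*Proof.* During step $j$, every element $i\ge j$ satisfies
$$\int u(t)p_i\,d\nu\le\int u(j-1)p_i\,d\nu\le\int\gamma\,d\nu.$$
The coefficients of the $p_i$ in $b(t)$ are nonnegative and sum to at most $B(t)$. ∎

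Define the clock
$$\theta(t)=\min_{0\le t'\le t}\frac{\ell-t'}{B(t')},\qquad s(t)=\lambda-\theta(t).$$
The function $s$ is Lipschitz and nondecreasing, with $s(0)=0$ and $s(\ell)=\lambda$.

Within one step, the ratio $q=(\ell-t)/B$ is a quotient of affine functions. It is therefore monotone there, and $q'=-(1-y(t)q)/B$. Outside finitely many times, either $\theta'=0$ or $\theta$ locally equals $q$. Writing $x_+=\max\{x,0\}$, we get
$$0\le s'\le\frac{\big(1-y(t)(\lambda-s)\big)_+}{B}. \tag{6}$$

For $b\ge0$ and $s\in[0,\lambda]$, let
$$\chi(b,s)=\max_{s\le\sigma\le\lambda}\Big\{L'(\sigma)-b\big(L(\sigma)-L(s)\big)\Big\}.$$
The potential of a point will be $u\,\chi(b,s)$. We need its boundary values and one inequality for its derivative.

**Lemma 6.** *For every $b\ge0$,*
$$\chi(b,\lambda)=L'(\lambda),\qquad \chi(b,0)\le L'(\lambda)-\big(L'(\lambda)-1\big)\min\{1,b\}.$$

*Proof.* The first claim is immediate. The function $\chi(\cdot,0)$ is convex and nonincreasing. Since $L'$ increases, $\chi(0,0)=L'(\lambda)$. By (2), $(L'-L)'=(m-2)L'\le0$, so $\chi(1,0)=1$. Convexity gives the bound for $b\le1$, and monotonicity gives it for $b\ge1$. ∎

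**Lemma 7.** *Let $\sigma$ attain the maximum defining $\chi=\chi(b,s)$, and let $D=L(\sigma)-L(s)$. For every $\eta\in[0,1]$,*
$$\chi-\eta D\ge L'(s)\big(1-\eta(\lambda-s)\big)_+.$$

*Proof.* The left side is affine in $\eta$ and the right side is convex. It suffices to check $\eta=0$ and $\eta=1$. For $\eta=0$, the candidate $\sigma=s$ gives $\chi\ge L'(s)$.

Let $\eta=1$. If $\sigma=s$, then $\chi-D=L'(s)$ and we are done. If $\sigma>s$, the expression being maximized has a nonnegative left derivative at $\sigma$. By (2), this says $1+b\le m(\sigma)$. Using $D\ge0$, (2) and the monotonicity of $m$,
$$
\chi-D=L'(\sigma)-(1+b)D\ \ge\ L'(\sigma)-m(\sigma)L(\sigma)+m(\sigma)L(s)\ \ge\ 4e^{-\lambda}L(s).
$$
The last expression is nonnegative, so it remains to prove
$$4e^{-\lambda}\frac{L(s)}{L'(s)}\ge1+s-\lambda. \tag{7}$$
For $s\ge\ln2$, the left side is $e^{s-\lambda}$, and (7) holds. For $s\le\ln2$, the left side is the concave function $4e^{-\lambda}(1-e^{-s})$. We have just checked the endpoint $s=\ln2$, and the endpoint $s=0$ holds because $\lambda\ge1$. Concavity gives (7) between them. ∎

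*Proof of Theorem 4.* Fix $\omega$ and put $H(t)=u(t)\chi(b(t),s(t))$. The function $\chi$ is Lipschitz on bounded sets, so $H$ is Lipschitz.

Consider a non-integer time $t$ at which $H$ and $s$ are differentiable, and choose a maximizer $\sigma$ at that time. Since $s$ is nondecreasing, $\sigma$ is also feasible at all earlier times. The function
$$H_\sigma=u\cdot\big[L'(\sigma)-b\,(L(\sigma)-L(s))\big]$$
is therefore at most $H$ before $t$, and equals $H$ at $t$. Comparing left derivatives gives
$$H'\le H_\sigma'=-\gamma\chi-ub'D+ub\,L'(s)s'.$$
Let
$$\mu(t)=L'(s(t))\big(1-y(t)(\lambda-s(t))\big)_+.$$
This multiplier is bounded, nonnegative and independent of $\omega$. By (5), (6) and Lemma 7, for almost every $t$,
$$H'\le-\gamma\big(\chi-y(t)D\big)+\mu\frac{ub}B\le-\mu\Big(\gamma-\frac{ub}B\Big).$$
Integrating over time and applying Lemma 6 gives
$$
L'(\lambda)\big(1-u(\ell)\big)-\big(L'(\lambda)-1\big)\min\{1,b(0)\}\ \ge\ H(0)-H(\ell)\ \ge\ \int_0^\ell\mu\Big(\gamma-\frac{ub}B\Big)dt.
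$$

Now integrate the two outer expressions over $\Omega$. They are integrable because every $p_j$ is. By Lemma 5, the integral on the right is nonnegative. With (3), this yields
$$G_\ell\ge\rho(\lambda)\int\min\Big\{1,\sum_jy_jp_j\Big\}\,d\nu.$$
By continuity, the same holds when $\sum_jy_j=k$. Maximizing over $y\in P_k$ finishes the proof. ∎

Combining Theorem 4, Corollary 3 and (1) gives the main result.

**Corollary 8.** *For every $\lambda\ge1$, the infimum of $G_{\lceil\lambda k\rceil}/\mathrm{FR}_k$ over coverage instances and budgets $k$ is $\rho(\lambda)$. The same holds with $\mathrm{LP}_k$ in place of $\mathrm{FR}_k$. In particular, every coverage instance satisfies*
$$G_k\ge\Big(1-\tfrac14e^{4/e-1}\Big)\mathrm{OPT}_k,\qquad G_{\lceil k\ln4\rceil}\ge\Big(1-\frac1e\Big)\mathrm{OPT}_k.$$

## 4 General Submodular Functions: An Upper Bound of 0.598

Coverage functions are the worst case both for the deterministic greedy ratio and for the adaptivity gap. For the ratio studied here they are not.

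**Theorem 9.** *There is a monotone submodular instance, with independent success-or-failure outcomes, on which every greedy run satisfies $G_k<0.598\,\mathrm{FR}_k$.*

We use a set function that perturbs a coverage function in four values of a table. For integers $p,q\ge0$, let
$$v(p,q)=2^{3-p-q}+\pi(p,q),$$
where $\pi(0,0)=2$, $\pi(1,0)=\pi(0,1)=\pi(1,1)=1$, and $\pi$ vanishes elsewhere.

Consider symbols $\mathsf P_1,\dots,\mathsf P_N,\mathsf Q_1,\dots,\mathsf Q_N$. Call a set $Z$ of symbols *matched* if it contains both $\mathsf P_i$ and $\mathsf Q_i$ for some $i$. Put $h(Z)=0$ if $Z$ is matched. Otherwise put $h(Z)=v(p,q)$, where $p$ and $q$ count the symbols of each kind in $Z$.

**Lemma 10.** *The function $10-h$ is monotone and submodular, and vanishes on the empty set.*

*Proof.* The differences $d(p,q)=v(p,q)-v(p,q+1)$ begin as follows.

| | $q=0$ | $q=1$ | $q=2$ |
|---|---|---|---|
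| $p=0$ | $5$ | $3$ | $1$ |
| $p=1$ | $2$ | $2$ | $1/2$ |
| $p=2$ | $1$ | $1/2$ | $1/4$ |

They equal $2^{2-p-q}$ whenever $p\ge2$ or $q\ge2$. Thus $d$ is positive and nonincreasing in both arguments. Since $v$ is symmetric, the same is true of its differences in $p$. As $v\ge0$, it follows that $h$ is nonincreasing. Also $h(\emptyset)=10$, and
$$v(p,q)\ge v(p+1,q)+v(p,q+1), \tag{8}$$
because each of the two summands of $v$ satisfies this inequality.

For distinct symbols $a,a'\notin Z$, we must show that
$$h(Z)+h(Z+a+a')\ge h(Z+a)+h(Z+a').$$
If $Z+a$ or $Z+a'$ is matched, this follows because $h$ is nonnegative and nonincreasing. If $Z+a+a'$ is unmatched, it follows from the monotonicity of the differences. In the remaining case $\{a,a'\}=\{\mathsf P_i,\mathsf Q_i\}$, and the inequality is (8). ∎

*Proof of Theorem 9.* Let $K=N^2$ and $k=K+1+N$. The elements are:

- trials $\mathsf P_1,\dots,\mathsf P_N$, each succeeding with probability $1/N$;
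- repairs $(i,\kappa)$ for $1\le i\le N$ and $0\le\kappa\le K$, which always succeed;
- decoys $1,\dots,k$, which always succeed.

Let $Z$ be the random set of successes when all trials are selected. Define
$$U_N=E\,h(Z),\qquad r_N=E\big[h(Z)-h(Z+\mathsf Q_1)\big].$$
The size of $Z$ converges to a Poisson variable of mean $1$, and $\Pr[\mathsf P_1\in Z]\to0$. Hence
$$U_N\to U=8e^{-1/2}+3e^{-1},\qquad r_N\to r=4e^{-1/2}+e^{-1}.$$
For $1\le j\le k$, put $R_j=r_N(1-1/K)^{j-1-k}$ and $c_j=R_j/K$. Then
$$R_j=r_N+\sum_{i=j}^kc_i,\qquad C:=\sum_{j=1}^kc_j\to(e-1)r.$$

Let $A$ be a set of selected, successful elements. Let $Z_\kappa(A)$ contain the trials in $A$, together with each $\mathsf Q_i$ such that $(i,\kappa)\in A$. Define
$$
f(A)=\frac1{K+1}\sum_{\kappa=0}^K\Big(10-h(Z_\kappa(A))+\sum_{j=1}^kc_j\,\mathbf 1\big[A\text{ contains decoy }j\text{ or some }(i,\kappa)\big]\Big).
$$
This set function is monotone and submodular by Lemma 10. Its multilinear extension is a monotone submodular function on the unit cube, as the model requires.

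For the fractional bound, draw $i$ uniformly, let $\mathsf P_i$ be the only successful trial, and select all repairs $(i,\kappa)$. The corresponding $y$ equals $1$ on trials and $1/N$ on repairs, so its coordinates sum to $k$. Every $Z_\kappa$ is matched, and therefore $\mathrm{FR}_k=10+C$.

Now consider the greedy policy. While only trials have been selected, a remaining trial gains at least
$$\frac5N\Big(1-\frac1N\Big)^{N-1}\ge\frac5{eN}.$$
Every other element gains $O(N^{-2})$. For large $N$, all trials are therefore selected first.

After the trials and the decoys $1,\dots,j-1$, each repair gains $R_j/(K+1)<c_j$. Each later decoy also gains less than $c_j$. So decoy $j$ comes next, and no repair is selected in the first $k$ steps. It follows that $G_k\le10-U_N+C$, and
$$
\limsup_{N\to\infty}\frac{G_k}{\mathrm{FR}_k}\le1-\frac{U}{10+(e-1)r}<1-\frac{5.955}{14.801}<0.598.\qquad∎
$$
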